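\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bbm,natbib,fullpage,hyperref}
\usepackage[ruled,vlined]{algorithm2e}
\allowdisplaybreaks

\newcommand{\1}{\mathbbm{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ECE}{\mathrm{ECE}}
\newcommand{\CalDist}{\mathrm{CalDist}}
\newcommand{\smCE}{\mathrm{smCE}}
\newcommand{\alg}{\textsf{Sparse-Step-Ahead}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\clip}{clip}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}

\title{Deterministic Calibration over $k$ Outcomes Takes $k^{\Theta(\log k/\eps^2)}$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

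\begin{abstract}
\citet{acrs} gave a simple deterministic predictor of binary outcomes whose distance to calibration is $O(\sqrt T)$. With $k$ outcomes, the known deterministic guarantees require a number of rounds exponential in $k$, and the recent algorithms that avoid this dependence are randomized. We give an elementary deterministic predictor that reaches average $\ell_1$ distance to calibration $\eps$ in $k^{O(\log k/\eps^2)}$ rounds. We then prove that every deterministic predictor needs $k^{\Omega(\log k/\eps^2)}$ rounds, for all sufficiently small $\eps\ge k^{-0.49}$. For $\eps\le k^{-0.51}$ the answer becomes $(1/\eps)^{\Theta(k)}$. The lower bounds are unconditional, hold even for smooth calibration, and separate deterministic from randomized prediction superpolynomially. As an application, two players who best respond to our predictions drive them to approximate Nash equilibrium in quasi-polynomially many rounds.
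\end{abstract}

\section{Introduction}

A forecaster is \emph{calibrated} if, on the rounds where it announces a distribution $p$, the outcomes occur with frequencies $p$. Randomized forecasters can be approximately calibrated against an adversary \citep{fv}, while deterministic ones cannot if error is measured by expected calibration error (ECE) \citep{oakes}. \citet{kf} discovered that this obstacle disappears under continuous measures of error; see also \citet{fh}. A deterministic guarantee is valuable because it survives when the outcome is a reaction to the published forecast. This is the reason deterministic calibration leads to Nash equilibrium in games. A natural continuous measure is the \emph{distance to calibration} of \citet{bghn}, and for binary outcomes its online rate is settled. \citet{qz} proved an $O(\sqrt T)$ bound, \citet{acrs} attained it with an elementary deterministic algorithm, and \citet{jg} proved a matching lower bound.

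With $k$ outcomes, the main question is how many rounds are needed to reach average error $\eps$, as a function of both $k$ and $\eps$. \citet{hk} showed that polynomial-time weak calibration would put PPAD in RP, and they asked for the number of rounds required when computation is free. There has been much recent progress for randomized forecasters. \citet{peng} and \citet{fgms} showed that $k^{\tilde O(1/\eps^2)}$ rounds suffice, even for ECE, and \citet{fm} improved this to $k^{O(1/\eps)}$. These algorithms randomize among forecasts that may be far apart. To our knowledge, all deterministic guarantees against the full class of Lipschitz tests remain exponential in $k$, as they were in \citet{kf}.

We answer the question for deterministic forecasters, both for distance to calibration and for weak calibration against $1$-Lipschitz tests. For every fixed $0<\eta<1/2$ and all sufficiently small $\eps$, the optimal number of rounds is
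\begin{equation}\label{eq:main}
k^{\Theta(\log k/\eps^2)}\quad\text{if }\eps\ge k^{-1/2+\eta},
\qquad\qquad
(1/\eps)^{\Theta(k)}\quad\text{if }\eps\le k^{-1/2-\eta}.
\end{equation}
Between these two ranges our bounds on the exponent differ by a polylogarithmic factor. At a fixed small accuracy, deterministic forecasters therefore escape the exponential dependence on $k$, but they need $k^{\Theta(\log k)}$ rounds where randomized forecasters need only $k^{O(1)}$.

Both upper bounds are attained by Algorithm~\ref{alg:1}. It follows the plan of \citet{acrs}, which builds on \citet{gr}: stay close to a hypothetical predictor that sees each outcome before choosing. The new ingredient is a form of Sperner's lemma on a grid that is far too coarse to cover the simplex. We prove it by combining a fixed point theorem with sampling, a combination used for games by \citet{lmm} and \citet{as}, and for discrepancy by \citet{hmms}. The lower bound hides a fixed point at the end of a long path, in the manner of \citet{hpv} and \citet{rub}; see also \citet{ls} for fixed-point-free maps in general norms. We obtain the sharp exponent by carrying out this construction in a seminorm generated by fewer than $k$ sign vectors, and showing that a calibration test can detect any displacement in that seminorm.

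\begin{algorithm}[H]
\KwIn{Number of outcomes $k$, grid parameter $m\ge1$, outcomes $y^1,y^2,\ldots\in[k]$ revealed online}
\KwOut{Predictions $p^1,p^2,\ldots$ in the grid $B_m=\{v\in\Delta_k: mv\in\mathbb{Z}^k\}$}
For each $v\in B_m$, fix a word of length $m$ with $mv_i$ copies of each letter $i\in[k]$, and place a pointer on its first letter\;
\For{$t=1,2,\ldots$}{
  Label each $v\in B_m$ with the letter $\ell^t(v)$ under its pointer\;
  Predict a grid point that is close to every label:
  $$p^t\in\argmin_{p\in B_m}\ \max_{i\in[k]}\ \min_{v:\,\ell^t(v)=i}\|p-v\|_1$$
  Once $y^t$ is revealed, let $\tilde p^t$ be a point with label $y^t$ nearest to $p^t$\;
  Move the pointer of $\tilde p^t$ to the next letter of its word, cyclically\;
}
\caption{\alg}
\label{alg:1}
\end{algorithm}

\section{Setting}

Let $k\ge2$, and let $\Delta_k$ be the set of distributions on $[k]$, with vertices $e_1,\ldots,e_k$. In round $t$ the forecaster announces $p^t\in\Delta_k$ and then learns an outcome $y^t\in[k]$. The forecaster is \emph{deterministic} if $p^t$ is a function of $y^{1:t-1}$. It may know the horizon $T$. We write
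\[
\ECE(p^{1:T},y^{1:T})=\sum_{p\in\Delta_k}\Big\|\sum_{t=1}^T\1[p^t=p]\,(e_{y^t}-p)\Big\|_1,
\]
and call a sequence with zero ECE \emph{perfectly calibrated}. The distance to calibration is
\[
\CalDist(p^{1:T},y^{1:T})=\min_{q^{1:T}:\ \ECE(q^{1:T},y^{1:T})=0}\ \sum_{t=1}^T\|p^t-q^t\|_1 .
\]
For $k=2$ this is twice the quantity studied by \citet{qz} and \citet{acrs}. As in the binary case, $\CalDist\le\ECE$: replace each prediction by the empirical distribution of the outcomes on the rounds where it was made.

A \emph{test} is a map $f:\Delta_k\to[-1,1]^k$ each of whose coordinates is $1$-Lipschitz with respect to $\ell_1$. The smooth calibration error \citep{kf,ghr} is
\[
\smCE(p^{1:T},y^{1:T})=\sup_{\text{tests }f}\ \sum_{t=1}^T\ip{f(p^t)}{e_{y^t}-p^t}.
\]
The following standard comparison lets us prove upper bounds for $\CalDist$ and lower bounds for $\smCE$, and obtain both bounds for both measures.

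\begin{lemma}\label{lem:test}
For all predictions and outcomes, $\smCE(p^{1:T},y^{1:T})\le3\,\CalDist(p^{1:T},y^{1:T})$.
\end{lemma}
\begin{proof}
For a test $f$, an outcome $y$, and $p,q\in\Delta_k$,
\[
\ip{f(p)}{e_y-p}-\ip{f(q)}{e_y-q}=\ip{f(p)-f(q)}{e_y-p}+\ip{f(q)}{q-p}\le3\|p-q\|_1 .
\]
Sum over the rounds, and note that $\sum_t\ip{f(q^t)}{e_{y^t}-q^t}=0$ when $q^{1:T}$ is perfectly calibrated.
\end{proof}

We can now state the two main results.

\begin{theorem}\label{thm:upper}
For every $k$, $m$ and $T$, and every sequence of outcomes, Algorithm~\ref{alg:1} satisfies
\[
\CalDist(p^{1:T},y^{1:T})\le T\sqrt{\frac{8\ln k}{m}}+2m|B_m| .
\]
\end{theorem}

With $m=\lceil32\ln k/\eps^2\rceil$, the right side is at most $\eps T$ for all $T\ge4m|B_m|/\eps$. Since $|B_m|\le\min\{k^m,(m+1)^k\}$, this gives both upper bounds in \eqref{eq:main}. Each round takes time polynomial in $|B_m|$, by exhaustive search.

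\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1/2)$ there are $c,\eps_0>0$ with the following property. Let $k\ge2$, $0<\eps\le\eps_0$ and $T\ge1$, and suppose that one of these conditions holds:
\begin{enumerate}
\item[(a)] $\eps\ge k^{-1/2+\eta}$ and $\ln T\le c\,(\ln k)^2/\eps^2$;
\item[(b)] $\eps\le k^{-1/2-\eta}$ and $\ln T\le c\,k\ln(1/\eps)$;
\item[(c)] $\ln T\le c\,\min\{k,\ \eps^{-2}/\ln^3(1/\eps)\}$.
\end{enumerate}
Then for every deterministic forecaster there is a sequence of outcomes on which $\smCE(p^{1:T},y^{1:T})>3\eps T$, and hence $\CalDist(p^{1:T},y^{1:T})>\eps T$.
\end{theorem}

Parts (a) and (b) are the lower bounds in \eqref{eq:main}. Part (c) covers the range between them.

\section{Analysis of Algorithm \ref{alg:1}}

We begin with the look-ahead sequence $\tilde p^{1:T}$. It is not a legal sequence of predictions, since $\tilde p^t$ depends on $y^t$, but its distance to calibration does not grow with $T$.

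\begin{lemma}\label{lem:lookahead}
For every sequence of outcomes, $\CalDist(\tilde p^{1:T},y^{1:T})\le2m|B_m|$.
\end{lemma}
\begin{proof}
Fix $v\in B_m$. On the rounds with $\tilde p^t=v$, the outcomes spell the word of $v$ over and over. Each complete pass through the word has empirical distribution exactly $v$. Set $q^t=v$ on the rounds of complete passes, and $q^t=e_{y^t}$ on the fewer than $m$ remaining rounds. Doing this for all $v$ gives a perfectly calibrated sequence. It differs from $\tilde p^{1:T}$ on at most $m|B_m|$ rounds, and by at most $2$ on each.
\end{proof}

It remains to show that a single prediction can be close to all $k$ possible values of $\tilde p^t$. Sperner's lemma gives a cell of a triangulation whose vertices carry all labels. However, in the usual triangulation of $B_m$ the cells can have $\ell_1$ diameter of order $\min\{1,k/m\}$, which is useless when $m\ll k$. The next lemma needs $m$ to be only logarithmic in $k$.

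\begin{lemma}[Sperner's lemma on a sparse grid]\label{lem:sperner}
Let $\ell:B_m\to[k]$ satisfy $v_{\ell(v)}>0$ for all $v$. Then some $p\in B_m$ is within $\ell_1$ distance $\sqrt{8\ln k/m}$ of each of the sets $\ell^{-1}(1),\ldots,\ell^{-1}(k)$.
\end{lemma}
\begin{proof}
For $\pi\in\Delta_k$, let $V_\pi\in B_m$ be the empirical distribution of $m$ independent samples from $\pi$. Define the closed sets
\[
C_i=\{\pi\in\Delta_k:\Pr[\ell(V_\pi)=i]\ge1/k\}.
\]
The label $\ell(V_\pi)$ lies in the support of $\pi$, so every $\pi$ belongs to some $C_i$ with $\pi_i>0$. The KKM lemma \citep{kkm} states that closed sets with this property have a common point. Fix such a point $\pi$.

Let $Z_i$ be the $\ell_1$ distance from $V_\pi$ to $\ell^{-1}(i)$. Changing one sample changes $Z_i$ by at most $2/m$. The bounded differences inequality \citep{mcd} therefore gives
\[
\E\,e^{\lambda(Z_i-\E Z_i)}\le e^{\lambda^2/(2m)}\qquad\text{for all }\lambda\in\R.
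\]
We use this twice. First, $1/k\le\Pr[Z_i=0]\le e^{-m(\E Z_i)^2/2}$, so $\E Z_i\le\sqrt{2\ln k/m}$. Second, by Jensen's inequality with $\lambda=\sqrt{2m\ln k}$,
\[
\E\max_i(Z_i-\E Z_i)\le\frac1\lambda\ln\sum_i\E\,e^{\lambda(Z_i-\E Z_i)}\le\frac{\ln k}{\lambda}+\frac{\lambda}{2m}=\sqrt{\frac{2\ln k}{m}} .
\]
Thus $\E\max_iZ_i\le\sqrt{8\ln k/m}$, and some realization of $V_\pi$ is the required point.
\end{proof}

\begin{proofof}{Theorem \ref{thm:upper}}
The word of $v$ uses only letters in the support of $v$, so Lemma~\ref{lem:sperner} applies to every labeling $\ell^t$. Hence $\|p^t-\tilde p^t\|_1\le\sqrt{8\ln k/m}$ in every round. By the triangle inequality and Lemma~\ref{lem:lookahead},
\[
\CalDist(p^{1:T},y^{1:T})\le\sum_{t=1}^T\|p^t-\tilde p^t\|_1+\CalDist(\tilde p^{1:T},y^{1:T})\le T\sqrt{\frac{8\ln k}{m}}+2m|B_m| .\qedhere
\]
\end{proofof}

The predictions have at most $m$ nonzero entries. They may often assign probability zero to the realized outcome, and their ECE may be large, as it must be in the worst case for any deterministic forecaster. The guarantee is nevertheless strong enough for the application that motivated \citet{kf}.

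Consider a two-player game with $n$ actions per player and payoffs in $[0,1]$. Let the outcome of a round be the pair of actions played, so that $k=n^2$. For $p\in\Delta_k$, let $\mathrm{Gap}(p)$ be the most that either player can gain by deviating when the players independently use the two marginals of $p$.

\begin{corollary}\label{cor:nash}
Run Algorithm~\ref{alg:1} with $m=\lceil32\ln k/\eps^2\rceil$, where $\eps\le1$. Suppose that in each round both players see $p^t$, and each plays an arbitrary best response to the opponent's marginal. Then $\frac1T\sum_{t=1}^T\mathrm{Gap}(p^t)\le6\eps$ for all $T\ge4m|B_m|/\eps=n^{O(\log n/\eps^2)}$.
\end{corollary}
\begin{proof}
Let $\Gamma_a(p)\in[0,1]$ be the amount by which row $a$ falls short of a best response to the column marginal of $p$. It is $1$-Lipschitz, so $f_{(a,b)}(p)=-\Gamma_a(p)$ is a test. The row player best responds, so $f_{y^t}(p^t)=0$. Therefore $\ip{f(p^t)}{e_{y^t}-p^t}=\sum_{a,b}p^t_{(a,b)}\Gamma_a(p^t)$, which is the row player's largest gain from deviating from the marginals of $p^t$. By Lemma~\ref{lem:test} and Theorem~\ref{thm:upper}, these gains sum to at most $3\eps T$. The same holds for the column player.
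\end{proof}

This matches the running time of the algorithm of \citet{lmm}, although the forecaster never sees a payoff. Lemma~\ref{lem:sperner} also accommodates other labelings, which gives a multicalibration guarantee.

\begin{corollary}\label{cor:groups}
Let $S_1,\ldots,S_G\subseteq[T]$, and suppose the forecaster learns which of these sets contain $t$ before predicting in round $t$. For every $m$, there is a deterministic forecaster whose distance to calibration on each subsequence $S_j$ is at most $T\sqrt{8\ln k/m}+\sqrt{8T(k|B_m|+\ln G)}$.
\end{corollary}
\begin{proof}
Create an expert for each pair $(j,h)$ with $j\in[G]$ and $h:B_m\to\{-1,1\}^k$. Its gain in round $t$ is $\1[t\in S_j]\ip{h(\tilde p^t)}{e_{y^t}-\tilde p^t}\in[-2,2]$. Exponential weights over these experts has regret at most $R=\sqrt{8T(k|B_m|+\ln G)}$ \citep[Theorem 2.2]{cbl}.

Let $\bar h^t(v)$ be the weighted average of $\1[t\in S_j]h(v)$ in round $t$. Label $v$ with an index that minimizes $\bar h^t(v)$ over the support of $v$, and choose $p^t$ and $\tilde p^t$ from these labels as in Algorithm~\ref{alg:1}. Since $\tilde p^t$ has label $y^t$, the weighted average gain is nonpositive in every round. Every expert therefore has total gain at most $R$. This says that the look-ahead predictions have ECE at most $R$ on each $S_j$. Conclude with $\CalDist\le\ECE$, Lemma~\ref{lem:sperner} and the triangle inequality.
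\end{proof}

\section{Analysis of the Lower Bound}

The adversary can compute $p^t$, so it can fix a test $f$ and always choose the outcome that maximizes $f_y(p^t)$. To do well, the forecaster must then find a point $p$ at which $\max_yf_y(p)-\ip{f(p)}{p}$ is small. We arrange that every such point encodes an approximate fixed point of a map $g$, and that the approximate fixed points of $g$ lie at the far end of a long random path.

Throughout this section, $\Sigma\subseteq\{-1,1\}^n$ is a nonempty set with $\Sigma=-\Sigma$ and $n+|\Sigma|\le k$. Unless marked otherwise, distances, balls and Lipschitz constants in $\R^n$ refer to the seminorm
\[
\|x\|=\max_{\sigma\in\Sigma}\ip{\sigma}{x}\le\|x\|_1 .
\]
We also fix $0<\delta\le D$, and set $r=\delta^2/(40D)\le\delta/40$. All of these are chosen in the proof of Theorem~\ref{thm:lower}.

The first lemma converts a map into a test. It uses one outcome for each coordinate and one for each sign vector. Related devices are the zero-sum games of \citet{alt} and the imitation games used by \citet{bab}.

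\begin{lemma}\label{lem:gadget}
Let $L\ge1$, and let $g:\R^n\to\Delta_n$ be $L$-Lipschitz. For $p\in\Delta_k$ write $x(p)=2(p_1,\ldots,p_n)$. There is a map $F:\Delta_k\to\R^k$, with $F(p)$ determined by $p$ and $g(x(p))$, such that $F/(2L+2)$ is a test and
\[
\max_{y\in[k]}\ip{F(p)}{e_y-p}\ge\tfrac12\|g(x(p))-x(p)\|\qquad\text{for all }p\in\Delta_k .
\]
\end{lemma}
\begin{proof}
Identify the outcomes $n+1,\ldots,n+|\Sigma|$ with the elements of $\Sigma$. Write $x=x(p)$ and $\bar\sigma=2\sum_{\sigma\in\Sigma}p_\sigma\sigma\in\R^n$. Define
\[
F_i(p)=\bar\sigma_i\quad(i\in[n]),\qquad F_\sigma(p)=\ip{\sigma}{g(x)-x}\quad(\sigma\in\Sigma),
\]
and set any remaining coordinates to zero. Each coordinate is at most $3$ in absolute value. Each is also $(2L+2)$-Lipschitz with respect to $\ell_1$, because $\|x(p)-x(p')\|\le2\|p-p'\|_1$. Next,
\[
\ip{F(p)}{p}=\tfrac12\ip{\bar\sigma}{x}+\tfrac12\ip{\bar\sigma}{g(x)-x}=\tfrac12\ip{\bar\sigma}{g(x)} .
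\]
Since $g(x)\in\Delta_n$, we have $\max_{i\in[n]}F_i(p)\ge\ip{\bar\sigma}{g(x)}$. We also have $\max_{\sigma\in\Sigma}F_\sigma(p)=\|g(x)-x\|$. The largest coordinate of $F(p)$ is at least the average of these two maxima, which proves the claim.
\end{proof}

We now build $g$. For $N\ge3$, call a sequence $z_0,\ldots,z_N\in\Delta_n$ \emph{generic} if its diameter is at most $D$ and each term is at distance at least $3\delta$ from the affine hull of any three other terms. Its \emph{path} is the piecewise linear map $\gamma:[0,N]\to\Delta_n$ with $\gamma(j)=z_j$. We extend $\gamma$ to be constant on $(-\infty,0]$ and on $[N,\infty)$.

\begin{lemma}\label{lem:path}
Every generic sequence $z_0,\ldots,z_N$ can be assigned a $(4D/r)$-Lipschitz map $g:\R^n\to\Delta_n$ so that the following holds. If $3\le j\le N$ and $x$ is at distance more than $3r$ from $\gamma([j-2,N])$, then $\|g(x)-x\|\ge r$, and the map assigned to the prefix $z_0,\ldots,z_j$ agrees with $g$ at $x$.
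\end{lemma}
\begin{proof}
\emph{Geometry of the path.} If $\sum_ia_i=0$ and at most four of the $a_i$ are nonzero, then $\|\sum_ia_iz_i\|\ge3\delta\max_i|a_i|$. This follows from genericity after dividing by the largest coefficient. We deduce that
\begin{align}
\|\gamma(s)-\gamma(s')\|&\ge\delta\min\{|s-s'|,1\}&&\text{for }s,s'\in[0,N],\label{eq:sep}\\
\|\gamma(s)-(1-\theta)\gamma(s-1)-\theta z_0\|&\ge\delta&&\text{for }s\in[1,N],\ \theta\in[0,1].\label{eq:back}
\end{align}
To see this, write $s=i+a$ with $i$ an integer and $0\le a<1$. For \eqref{eq:sep}, assume $s<s'$. If $s'\le i+1$, the coefficient of $z_i$ is $s'-s$. If $i+1<s'\le i+2$, the absolute coefficients of $z_i$ and $z_{i+2}$ sum to $s'-s$. Otherwise the two points involve disjoint terms, and some coefficient is at least $1/2$. For \eqref{eq:back}, the coefficient of $z_{i+1}$ is $a$ and that of $z_i$ is at least $1-2a$, so one of them is at least $1/3$.

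\medskip\noindent\emph{Position along the path.} Let $\rho=\rho(x)$ be the distance from $x$ to the path, attained at a parameter $s_0\in[0,N]$. Suppose $\rho<4r$. Call $s\in[0,N]$ \emph{admissible} if $d(s):=\|x-\gamma(s)\|\le\delta/2$, and define
\[
\tau(x)=\min_{s\text{ admissible}}\ \big(s+2d(s)/\delta\big).
\]
An admissible $s$ has $\|\gamma(s)-\gamma(s_0)\|\le d(s)+\rho<\delta$, so \eqref{eq:sep} gives $|s-s_0|\le(d(s)+\rho)/\delta<1$. The objective at $s$ is thus at least $s_0+(d(s)-\rho)/\delta$. Comparing with its value at $s_0$, we find that
\begin{equation}\label{eq:tau}
s_0\le\tau(x)\le s_0+2\rho/\delta,
\end{equation}
and that a minimizer has $d(s)\le3\rho<0.3\,\delta$. This minimizer stays admissible when $x$ moves by at most $0.2\,\delta$. Hence $\tau$ is locally $(2/\delta)$-Lipschitz on the open set $\{\rho<4r\}$.

\medskip\noindent\emph{The map.} Let $\clip$ denote truncation to $[0,1]$, and put
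\[
\lambda=1-2\clip(\rho/r-1),\qquad\theta=\clip(\rho/r-2).
\]
Define $g(x)=(1-\theta)\,\gamma(\tau(x)+\lambda)+\theta z_0$ if $\rho<4r$, and $g(x)=z_0$ otherwise. As $x$ moves away from the path, $g(x)$ starts one step ahead of $x$, slides to one step behind, and then moves to $z_0$, which it reaches at $\rho=3r$. The path is $D$-Lipschitz and has diameter at most $D$. So on $\{\rho<4r\}$, the map $g$ is locally Lipschitz with constant
\[
D(2/\delta+2/r)+D/r\le4D/r .
\]
On $\{\rho>3r\}$ it is constant. These two open sets cover $\R^n$, so subdividing a segment shows that $g$ is globally $(4D/r)$-Lipschitz.

\medskip\noindent\emph{Displacement and locality.} Let $x$ and $j$ be as in the statement. If $\rho\ge3r$, both maps send $x$ to $z_0$, and $\|z_0-x\|\ge3r$. So assume $\rho<3r$. Then $s_0<j-2$. All admissible parameters are less than $j$, and by \eqref{eq:tau} so is $\tau(x)+1$. The prefix therefore yields the same values of $\rho$, $\tau$ and $g$ at $x$. Also by \eqref{eq:tau},
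\[
\|x-\gamma(\tau(x))\|\le\rho+2D\rho/\delta\le9Dr/\delta<\delta/4 .
\]
There are three cases.
\begin{itemize}
\item If $\rho\le r$, then $g(x)=\gamma(\tau(x)+1)$, and \eqref{eq:sep} gives $\|g(x)-x\|\ge3\delta/4\ge r$.
\item If $\rho\ge2r$ and $\tau(x)\ge1$, then $\lambda=-1$, and \eqref{eq:back} gives the same bound.
\item Otherwise $\rho>r$, and either $\theta=0$ or $g(x)=z_0$. So $g(x)$ lies on the path, and $\|g(x)-x\|\ge\rho>r$.\qedhere
\end{itemize}
\end{proof}

Next we draw the path at random and use three new terms in each round. If the terms are hard to guess, the forecaster never catches up with the end of the path.

\begin{lemma}\label{lem:adversary}
Let $\mu$ be a distribution on $\Delta_n$ whose support has diameter at most $D$, and under which every ball of radius $6\delta$ has probability at most $\kappa$. Suppose that $T^4\le10^{-4}\delta^2/(\kappa D^2)$. Then for every deterministic forecaster there is a sequence of outcomes on which
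\[
\smCE(p^{1:T},y^{1:T})\ge10^{-5}\,\frac{\delta^4}{D^3}\,T .
\]
\end{lemma}
\begin{proof}
We first claim that for any affine subspace $A$ of dimension at most two, a sample from $\mu$ is at distance less than $3\delta$ from $A$ with probability at most $\alpha:=36\kappa D^2/\delta^2$. Indeed, the points of $A$ within $3\delta$ of the support form a set of diameter at most $7D$. By the usual volume bound, applied modulo the kernel of the seminorm, this set is covered by $(1+14D/(3\delta))^2\le36D^2/\delta^2$ balls of radius $3\delta$. The concentric balls of radius $6\delta$ contain every sample in question.

Let $N=3T$, and draw $z_0,\ldots,z_N$ independently from $\mu$. In round $t$ the adversary acts as follows. If $z_0,\ldots,z_{3t}$ is generic, it applies Lemmas~\ref{lem:path} and~\ref{lem:gadget} to this prefix to obtain a map $F^t$, and lets $y^t$ be the first largest coordinate of $F^t(p^t)$. If not, it sets $y^t=1$. The point $x^t=x(p^t)$ is then a function of $z_0,\ldots,z_{3t-3}$.

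We rule out two bad events. The first is that the full sequence is not generic. By the claim, this has probability at most $(N+1)^4\alpha$. The second is that some $x^t$ is within $3r$ of a segment $[z_i,z_{i+1}]$ with $i\ge3t-2$. In that case one endpoint has weight at least $1/2$ in the nearby point of the segment. That endpoint is within $6r<3\delta$ of the affine hull of $x^t$ and the other endpoint. Since $x^t$, $z_i$ and $z_{i+1}$ are independent, this has probability at most $2\alpha$ for each pair $(t,i)$. The total probability of the bad events is at most
\[
\big((3T+1)^4+6T^2\big)\alpha\le262\,T^4\alpha<1 .
\]

Fix a realization in which neither occurs, and let $g$ and $F$ be the maps built from the full sequence. Lemma~\ref{lem:path} with $j=3t$ gives $F^t(p^t)=F(p^t)$ and $\|g(x^t)-x^t\|\ge r$ for every $t$. By Lemma~\ref{lem:gadget}, $\ip{F(p^t)}{e_{y^t}-p^t}\ge r/2$ in every round. Since $8D/r+2\le10D/r$, the map $rF/(10D)$ is a test. Therefore
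\[
\smCE(p^{1:T},y^{1:T})\ge\frac{r^2}{20D}\,T=\frac{\delta^4}{32000\,D^3}\,T .\qedhere
\]
\end{proof}

What remains is to choose $\Sigma$ and $\mu$. For part (a), the path runs through sparse grid points like those that Algorithm~\ref{alg:1} predicts. Under a random $\Sigma$, typical $m$-sparse points are at distance about $\sqrt{\ln k/m}$ from one another, which is the scale that appears in Lemma~\ref{lem:sperner}.

\begin{proofof}{Theorem \ref{thm:lower}}
Below, $c_1,\ldots,c_4$ are positive constants that depend at most on $\eta$. We choose $\eps_0$ after them, and $c$ last. Let $u$ be the uniform distribution on $[n]$.

\medskip\noindent\emph{Part (a).} Here $k\ge\eps_0^{-2}$, so we may assume that $k$ is large. Set
\[
n=\lfloor k/3\rfloor,\qquad m=\lfloor c_1\ln k/\eps^2\rfloor,\qquad b=\eta\ln k/5,
\]
where $c_1\le1$. For small $\eps_0$ we have $\ln k\le m\le k^{1-2\eta}\ln k$. For an $m$-element set $S\subseteq[n]$, let $z_S$ be the uniform distribution on $S$.

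Let $\Sigma$ consist of $n$ independent uniform sign vectors and their negatives. We use the following reverse Chernoff bound \citep{ky}: if $6\le b\le M/4$, then a sum of $M$ independent uniform signs is at least $\sqrt{Mb}$ with probability at least $e^{-5b}$. When $|S\cap S'|\le m/2$ and $\sigma$ is uniform, $m\ip{\sigma}{z_S-z_{S'}}$ is such a sum with $M\ge m$. The probability that $\|z_S-z_{S'}\|<\sqrt{b/m}$ is thus at most $\exp(-nk^{-\eta})$. There are at most $\exp(2k^{1-2\eta}\ln^2k)$ pairs $(S,S')$. By a union bound, for large $k$ we can fix $\Sigma$ so that
\begin{equation}\label{eq:far}
\|z_S-z_{S'}\|\ge\sqrt{b/m}\qquad\text{whenever }|S\cap S'|\le m/2 .
\end{equation}

Now draw $S$ uniformly. By Hoeffding's inequality for sampling without replacement \citep{hoe}, each $\sigma\in\Sigma$ has $\ip{\sigma}{z_S-u}>2\sqrt{\ln k/m}$ with probability at most $k^{-2}$. So $\|z_S-u\|\le2\sqrt{\ln k/m}$ with probability at least $1/2$. Let $\mu$ be the law of $z_S$ conditioned on this event, and take
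\[
D=4\sqrt{\ln k/m},\qquad\delta=\tfrac1{13}\sqrt{b/m}.
\]
The ratio $\delta/D$ depends only on $\eta$. If a ball of radius $6\delta$ contains some $z_{S'}$, then by \eqref{eq:far} every $z_S$ in it has $|S\cap S'|>m/2$. For large $k$, its probability under $\mu$ is therefore at most
\[
2\cdot2^m(m/n)^{m/2}\le k^{-\eta m/2}=:\kappa .
\]
Lemma~\ref{lem:adversary} now applies whenever $\ln T\le\eta m\ln k/10$, and so whenever $\ln T\le c(\ln k)^2/\eps^2$. It forces
\[
\smCE(p^{1:T},y^{1:T})/T\ge c_2\sqrt{\ln k/m}\ge c_2\,\eps/\sqrt{c_1},
\]
where $c_2$ does not depend on $c_1$. Choosing $c_1<c_2^2/9$ proves (a).

\medskip\noindent\emph{Parts (b) and (c).} Suppose first that $k<24$. Changing the last outcome moves $\sum_t(e_{y^t}-p^t)$ by $2$ in $\ell_1$, so some sequence gives this vector $\ell_1$ norm at least $1$. A constant test then shows $\smCE\ge1$. This exceeds $3\eps T$ for $T<1/(3\eps)$, which suffices when $c$ is small.

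For $k\ge24$, let $n$ be a power of two with $8\le n\le k/3$. Let $\Sigma$ consist of the rows of an $n\times n$ Hadamard matrix and their negatives. Orthogonality of the rows gives $\|x\|\ge\|x\|_2$. Draw $\xi$ uniformly from $[-1,1]^{n/2}$, and set
\[
z_\xi=\tfrac1n\,(1+\xi_1,\ 1-\xi_1,\ \ldots,\ 1+\xi_{n/2},\ 1-\xi_{n/2})\in\Delta_n .
\]
Hoeffding's inequality gives $\Pr[\ip{\sigma}{z_\xi-u}>a]\le e^{-na^2/4}$ for $a>0$. So $\|z_\xi-u\|\le3\sqrt{\ln n/n}$ with probability at least $1/2$. Let $\mu$ be the law of $z_\xi$ conditioned on this event. For a parameter $0<\beta\le1$, take
\[
D=6\sqrt{\ln n/n},\qquad\delta=\beta/\sqrt n .
\]
If $z_\xi$ and $z_{\xi'}$ lie in one ball of radius $6\delta$, then $\|\xi-\xi'\|_2=\frac{n}{\sqrt2}\|z_\xi-z_{\xi'}\|_2\le12\beta\sqrt{n/2}$. A Euclidean ball of radius $a\sqrt d$ in $\R^d$ has volume at most $(a\sqrt{2\pi e})^d$, so we may take $\kappa=2(25\beta)^{n/2}$. Since $n/2-2\ge n/4$, there is an absolute constant $\beta_0\in(0,1)$ such that Lemma~\ref{lem:adversary} applies whenever $\beta\le\beta_0$ and $\ln T\le n\ln(1/\beta)/20$. It forces
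\begin{equation}\label{eq:dense}
\smCE(p^{1:T},y^{1:T})/T\ge\frac{c_3\,\beta^4}{\sqrt{n\ln^3n}} .
\end{equation}

For (b), take $\beta=\eps^{\eta/4}$ and let $n$ be the largest power of two not exceeding $k/3$. Then $k/6<n\le\eps^{-2/(1+2\eta)}$. The right side of \eqref{eq:dense} is at least a constant times $\eps^{\eta+1/(1+2\eta)}/\ln^{3/2}(1/\eps)$. The exponent of $\eps$ is less than $1$ because $\eta<1/2$, so this exceeds $3\eps$ when $\eps_0$ is small.

For (c), take $\beta=\beta_0$ and let $n$ be the largest power of two not exceeding $\min\{k/3,\ c_4\eps^{-2}/\ln^3(1/\eps)\}$, where $c_4\le1$. For small $\eps_0$ we have $n\ge8$. Also $n\ln^3n\le8c_4/\eps^2$, so the right side of \eqref{eq:dense} exceeds $3\eps$ when $c_4$ is small.

In both cases the hypothesis on $T$ implies $\ln T\le n\ln(1/\beta)/20$ once $c$ is small enough.
\end{proofof}

\end{document}
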